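\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\sr}{s_{\rm r}}
\newcommand{\Tm}{T_{\rm m}}
\newcommand{\qc}{q_{\rm c}}
\newcommand{\qf}{q_{\rm f}}
\newcommand{\Vr}{V_{\rm r}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ep}{\varepsilon}

\title{Input-to-State Stability of the Controlled Stefan Problem under Persistent Heat Loss, with Optimal Gain and Decay in the One-Phase Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the input-to-state stability (ISS) of the Stefan problem under backstepping boundary control when the heat loss does not die out. The ISS estimate of Koga, Karafyllis, and Krstic requires the total heat loss to be finite, and its constants grow exponentially with that total. We remove this requirement. For the one-phase problem we assume the usual conditions on the initial state and the setpoint, and a continuous nonnegative heat loss bounded by a sharp threshold proportional to the control gain. We prove exponential ISS in the $L_2$ and Lipschitz norms, and we determine the optimal decay, the optimal linear $L_2$ gain, and the exact nonlinear gain of the interface. We also prove incremental ISS. As the control gain grows, the interface gain tends to a lower bound that holds for every causal heating-only law which restores the setpoint once the loss ends. For the two-phase problem on an interval, analogous assumptions give exponential ISS and incremental ISS, with constants that we do not optimize. For weak two-phase solutions in any dimension, the temperature and the liquid volume are exponentially ISS with no sign or size restriction on the initial state or the disturbance.
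\end{abstract}

\section{Introduction}

In casting, crystal growth, and additive manufacturing, a heater must hold a melting front in place while heat leaks to the surroundings. The standard model of such a process is the Stefan problem \cite{Gupta}. It couples a heat equation on a moving domain with a differential equation for the front.

Feedback laws for this model have been derived from the enthalpy \cite{Petrus} and by backstepping \cite{KDK}. The law of \cite{KDK} stabilizes the one-phase problem exponentially and keeps the liquid above the melting temperature. It was extended to two phases in \cite{KK20}. Later work treats actuator dynamics, including safety under a two-phase heat loss \cite{KK23}, and trajectory tracking with second-order interface dynamics \cite{KK26}.

The effect of a disturbance is usually measured by ISS \cite{Sontag,KKbook}. The work closest to ours is that of Koga, Karafyllis, and Krstic \cite{KKK19}; see also their journal article \cite{KKK21}. Theorem 1 of \cite{KKK19} gives an exponential $L_2$ estimate with respect to a heat loss $\qf$ at the interface. Its rate is $\frac1{32}\min\{\alpha/\sr^2,c\}$, where $\alpha$ is the diffusivity, $\sr$ the setpoint, and $c$ the control gain. Theorem 2 of \cite{KKK19} is the two-phase analogue. Both assume $\int_0^\infty\qf\dd t<M$. Their constants are exponential in $M$, because the Lyapunov argument pays for the total distance traveled by the interface. Constant and periodic losses are therefore excluded. To our knowledge, this restriction has not been removed since.

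The present paper removes it for the same control laws. In the one-phase case, keeping the other hypotheses of \cite{KKK19}, we obtain the following.
\begin{itemize}
\item The ISS constants are explicit and independent of the disturbance. The decay exponent is $\min\{\pi^2\alpha/(4\sr^2),c\}$, at least $32$ times the earlier one. The decay, the linear $L_2$ gain, and the nonlinear interface gain are optimal.
\item The heat flux inside the liquid obeys a maximum norm estimate with gain one. It is noted in \cite{KKK19} that the Lyapunov analysis of the gradient breaks down when the interface is not monotone.
\item The closed loop is incrementally ISS in the sense of \cite{Angeli}. The distance between any two interfaces is bounded through the impulse response of the linearization at the setpoint.
\item For large $c$ the interface gain is nearly the best possible among causal heating-only laws that restore the setpoint after a loss has ended.
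\end{itemize}
In the two-phase case we prove ISS and incremental ISS under persistent loss. We also prove an unrestricted ISS estimate for the temperature and the liquid volume of weak solutions in any dimension.

Our main tool is a maximum principle for the spatial primitive of the enthalpy. Comparing primitives is a classical device for nonlinear diffusion \cite{Vazquez}, and continuous dependence for the open-loop problem was studied in \cite{Sherman70}. Reducing ISS to constant inputs by monotonicity is the idea of \cite{MKK}, in the framework of \cite{AS}. What we add is that the feedback preserves the order of the primitives, and that their difference satisfies a dissipative condition at the nearer interface. The interface velocity then drops out of the estimate.

Section \ref{model} describes the model, and Section \ref{open} proves the open-loop comparison lemmas. Sections \ref{one} and \ref{two} treat the one-phase and two-phase problems. Section \ref{num} evaluates the bounds for zinc, and Section \ref{conc} concludes.

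\section{Description of the Model}\label{model}

The liquid occupies $[0,s(t)]$ and has temperature $T(x,t)$. It receives a heat flux $\qc$ at $x=0$ and loses a heat flux $\qf$ at the interface:
\begin{align*}
&T_t=\alpha T_{xx}\quad(0<x<s(t)),\qquad -kT_x(0,t)=\qc(t),\qquad T(s(t),t)=\Tm,\\
&\rho\Delta H^*\,\dot s(t)=-kT_x(s(t),t)-\qf(t).
\end{align*}
Here $k$, $\rho$, $\Delta H^*$, and $\Tm$ are the conductivity, density, latent heat, and melting temperature. The initial data are $(T_0,s_0)$. Put
\[
\beta=\frac{k}{\rho\Delta H^*},\qquad u=\frac\beta\alpha(T-\Tm),\qquad p=\frac\beta k\qc,\qquad d=\frac\beta k\qf .
\]
The model becomes
\begin{align}
&u_t=\alpha u_{xx},\qquad -\alpha u_x(0,t)=p(t),\qquad u(s(t),t)=0,\label{pde}\\
&\dot s(t)=-\alpha u_x(s(t),t)-d(t).\label{ode}
\end{align}
We extend $u$ by zero for $x>s(t)$. The energy $E=s+\int_0^su\dd x$ satisfies $\dot E=p-d$. In these variables, the control law of \cite{KDK,KKK19} with gain $c>0$ is
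\begin{equation}\label{law}
p(t)=c\,(\sr-E(t)).
\end{equation}

\begin{remark}
The model is physically valid as long as $u\ge0$ and $s>0$. Both properties are proved below for the closed loop.
\end{remark}

\begin{assum}\label{a1}
$s_0>0$, $u_0\in C^1[0,s_0]$, $u_0\ge0$, and $u_0(s_0)=0$.
\end{assum}
\begin{assum}\label{a2}
The setpoint satisfies $\sr\ge E(0)$.
\end{assum}
\begin{assum}\label{a3}
The heat loss is continuous and $0\le d(t)\le c\sr$ for all $t\ge0$.
\end{assum}

These are the hypotheses of \cite{KKK19} without the integrability of $\qf$, and with equality allowed in the setpoint and gain conditions.

We write $\|\cdot\|$ for the spatial $L_2$ norm, $\bar f(t)=\max_{[0,t]}|f|$, and $(f*g)(t)=\int_0^tf(t-\tau)g(\tau)\dd\tau$. For two solutions we write $\delta u=u_1-u_2$, $\delta s=s_1-s_2$, and so on.

\section{Open-Loop System and Comparison Analysis}\label{open}

We use the classical solutions given by the heat potential method \cite{Friedman}. Thus $s$ is positive and $C^1$, and $u$ is continuous on the closed liquid region and smooth inside it. The derivative $u_x$ is locally bounded, and is continuous on that region except possibly at $(0,0)$. The following result is due to Sherman \cite{Sherman67}; it is also the basis of \cite[Section 3]{KKK19}.

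\begin{lem}\label{exist}
Let Assumption \ref{a1} hold and let $p,d\ge0$ be continuous. Then \eqref{pde}--\eqref{ode} has a unique classical solution on a maximal interval $[0,\sigma)$, and $u\ge0$. If $\sigma<\infty$, then $s(t)\to0$ as $t\to\sigma$.
\end{lem}

Our barriers come from one linear problem. For $\ell>0$, let $G=G_\ell$ solve
\begin{equation}\label{G}
G_t=\alpha G_{xx}\quad(0<x<\ell),\qquad G(0,t)=e^{-ct},\qquad G_x(\ell,t)=0,\qquad G(x,0)=1 .
\end{equation}
This function is continuous, and is smooth for $x>0$ up to $t=0$. Define
\[
h(t)=h_\ell(t)=G_\ell(\ell,t),\qquad \mu=\frac{\pi^2\alpha}{4\ell^2},\qquad \lambda=\min\{c,\mu\},\qquad \Gamma=\frac1c+\frac{\ell^2}{2\alpha}.
\]

\begin{lem}\label{kernel}
We have $G_x\ge0$, $0<G\le h\le1$, and $\int_0^\infty h\dd t=\Gamma$. The function $h_\ell(t)$ is continuous in $(\ell,t)$. Moreover,
\begin{equation}\label{hb}
e^{-\lambda t}\le g(t)\le h(t)\le\frac4\pi g(t),\qquad g(t)=\frac{ce^{-\mu t}-\mu e^{-ct}}{c-\mu},
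\end{equation}
with $g(t)=(1+ct)e^{-ct}$ when $c=\mu$.
\end{lem}
\begin{proof}
Let $U$ be the bounded solution of \eqref{G} with the datum at $x=0$ replaced by zero. Then
\begin{equation}\label{duh}
G(x,t)=e^{-ct}+c\int_0^tU(x,t-\tau)e^{-c\tau}\dd\tau,\qquad
U(\ell,t)=\frac4\pi\sum_{n\ge0}\frac{(-1)^n}{2n+1}e^{-(2n+1)^2\mu t}.
\end{equation}
Since $0\le U\le1$, comparison of $U$ with its time shifts gives $U_t\le0$. Thus $U$ is concave in $x$, and $U_x(\ell,t)=0$ implies $U_x\ge0$. The claims on $G$ and the continuity of $h_\ell$ follow from \eqref{duh}.

The alternating series gives $U(\ell,t)\le\frac4\pi e^{-\mu t}$. Comparison with $e^{-\mu t}\sin(\pi x/2\ell)$ gives $U(\ell,t)\ge e^{-\mu t}$. The function $g=e^{-ct}+c\,(e^{-\mu\cdot}*e^{-c\cdot})$ is at least $e^{-ct}$ and is symmetric in $(c,\mu)$, so \eqref{hb} holds. Finally, $y=\int_0^\infty U\dd t$ solves $-\alpha y''=1$ with $y(0)=y'(\ell)=0$. Hence $y(\ell)=\ell^2/(2\alpha)$, and integrating \eqref{duh} gives $\Gamma$.
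\end{proof}

The next lemma does not use the interface equation \eqref{ode}.

\begin{lem}\label{temp}
Let $u\ge0$ solve \eqref{pde} on $[0,t_1]$, where $s$ is continuous and $0<s\le\ell$. Suppose that $p(t)\le Pe^{-ct}+F$ with constants $P,F\ge0$. Then, on $[0,t_1]$,
\[
\|u(t)\|\le e^{-\mu t}\|u_0\|+\frac{\ell^{3/2}}{\sqrt3\,\alpha}\bigl(Ph(t)+F\bigr).
\]
\end{lem}
\begin{proof}
The function
\begin{equation}\label{Z}
Z(x,t)=\frac1\alpha\int_x^\ell\bigl(PG(y,t)+F\bigr)\dd y
\end{equation}
solves the heat equation, because $G_x(\ell,t)=0$. It satisfies $-\alpha Z_x(0,t)=Pe^{-ct}+F$ and $0\le Z\le(\ell-x)(Ph+F)/\alpha$. Let $z\ge0$ solve the heat equation on $(0,\ell)$ with $z_x(0,t)=z(\ell,t)=0$ and initial value $u_0$. Then $\|z(t)\|\le e^{-\mu t}\|u_0\|$. The maximum principle in the liquid region gives $u\le z+Z$, and we take $L_2$ norms.
\end{proof}

For a solution of \eqref{pde}--\eqref{ode} with $u\ge0$ and $s\le\ell$, define the \emph{energy profile}
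\[
K(x,t)=s(t)+\int_x^\ell u(y,t)\dd y,\qquad 0\le x\le\ell .
\]
It satisfies $K_x=-u$, so it is nonincreasing from $K(0,t)=E(t)$ to $K(\ell,t)=s(t)$. In the liquid, $K_t=\dot s+\alpha u_x(s,t)-\alpha u_x(x,t)$. By \eqref{ode},
\begin{equation}\label{K}
K_t=\alpha K_{xx}-d(t),\qquad 0<x<s(t).
\end{equation}

\begin{lem}\label{comp}
Let $(u_i,s_i)$, $i=1,2$, solve \eqref{pde}--\eqref{ode} on $[0,t_1]$ with inputs $(p_i,d_i)$, and let $u_i\ge0$ and $s_i\le\ell$. Suppose that a constant $A\ge0$ and a continuous function $f\ge0$ satisfy
\[
\delta K(\cdot,0)\le A,\qquad -\delta d\le f,\qquad \delta E(t)\le Ae^{-ct}+(e^{-c\cdot}*f)(t).
\]
Then $\delta K(x,t)\le Ah(t)+(h*f)(t)$ on $[0,\ell]\times[0,t_1]$.
\end{lem}
\begin{proof}
Put $D=\delta K$, $m=\min\{s_1,s_2\}$, and $w(x,t)=AG(x,t)+(G(x,\cdot)*f)(t)$. Then $w\ge0$, $w_x\ge0$, and $w_t-\alpha w_{xx}=f$. For $\ep>0$, consider
\[
Y=D-w-\ep(1+t+x)\qquad\text{on }0\le x\le m(t).
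\]
By hypothesis, $Y<0$ at $t=0$ and at $x=0$. Suppose there is a first time $t_0$ at which $\max_xY\ge0$, and let $x_0>0$ be a maximizer.

If $x_0<m(t_0)$, then $Y_t\ge0$ and $Y_{xx}\le0$ at $(x_0,t_0)$. But \eqref{K} gives $Y_t-\alpha Y_{xx}=-\delta d-f-\ep<0$, a contradiction.

If $x_0=m(t_0)$, then $Y\ge0$ and $Y_x\ge0$ there. Hence $D>0$ and $u_2-u_1=D_x>0$ at this point. The second inequality gives $u_2(x_0,t_0)>0$, so $x_0=s_1(t_0)<s_2(t_0)$. Then $D=s_1-K_2\le s_1-s_2<0$ at $(x_0,t_0)$, again a contradiction.

Letting $\ep\to0$ gives $D(x,t)\le w(x,t)\le w(\ell,t)$ for $x\le m(t)$. It remains to treat $[m(t),\ell]$. If $s_1\ge s_2$, then $D_x=-u_1\le0$ on this interval. If $s_1<s_2$, then $D=s_1-K_2<0$ on it. In both cases $D\le w(\ell,t)=Ah+h*f$.
\end{proof}

\section{ISS for One-Phase Stefan Problem}\label{one}

Throughout this section $\ell=\sr$, which fixes $G$, $h$, $\mu$, $\lambda$, and $\Gamma$. For a constant loss $d\in[0,c\sr)$, the closed loop has the steady state
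\begin{equation}\label{steady}
s=s^*,\qquad u=\frac d\alpha(s^*-x),\qquad p=d,\qquad\text{where }s^*>0,\quad s^*+\frac{d\,(s^*)^2}{2\alpha}=\sr-\frac dc .
\end{equation}
Its interface error is
\[
\gamma(d)=\sr-s^*=\sr-\frac{2(\sr-d/c)}{1+\sqrt{1+2d(\sr-d/c)/\alpha}},
\]
and we set $\gamma(c\sr)=\sr$. By \eqref{steady}, $\gamma(d)\le\Gamma d$, and $\gamma(d)/d\to\Gamma$ as $d\to0$. We use the same norm as \cite{KKK19},
\[
\Psi(t)=\Bigl(\int_0^{s(t)}(T(x,t)-\Tm)^2\dd x+(s(t)-\sr)^2\Bigr)^{1/2}.
\]

\begin{thm}\label{t1}
Under Assumptions \ref{a1}--\ref{a3}, the closed loop \eqref{pde}--\eqref{law} has a unique global classical solution, with $\qc\ge0$, $T\ge\Tm$, and $0<s\le\sr$. For all $t\ge0$,
\begin{align}
\Psi(t)&\le M_1h(t)\Psi(0)+M_2\,\bar q_{\rm f}(t),\label{e1}\\
\sr-s(t)&\le h(t)(\sr-s_0)+\min\bigl\{(h*d)(t),\,\gamma(\bar d(t))\bigr\},\label{e2}\\
k\|T_x(t)\|_\infty&\le h(t)\max\{\qc(0),\,k\|T_0'\|_\infty\}+\bar q_{\rm f}(t),\label{e3}
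\end{align}
where
\[
M_1=1+\frac{c\,\sr^{3/2}}{\sqrt3\,\beta},\qquad M_2=\frac1k\Bigl(\beta^2\Gamma^2+\frac{\sr^3}3\Bigr)^{1/2}.
\]
These estimates are optimal in the following sense.
\begin{enumerate}
\item[(i)] The constant $M_2$, the function $\gamma$, and the coefficient $1$ of $\bar q_{\rm f}$ in \eqref{e3} cannot be reduced, even if the first terms on the right are replaced by arbitrary terms that vanish as $t\to\infty$.
\item[(ii)] Let $u_0=0$, $s_0=\sr-\ep A$, and $d=\ep f$, where $A\ge0$ and $f\ge0$ is bounded and continuous. Then, for every $t$,
\[
\lim_{\ep\to0^+}\ep^{-1}(\sr-s(t))=Ah(t)+(h*f)(t).
\]
In particular, $h$ cannot be reduced at any time in \eqref{e2}, and it cannot be replaced in \eqref{e1} by a function that is $o(h(t))$ as $t\to\infty$.
\item[(iii)] Every constant loss $d>c\sr$ makes the liquid disappear in finite time.
\end{enumerate}
\end{thm}

By \eqref{hb}, $h$ has the exact order $e^{-\lambda t}$ if $c\ne\mu$, and $(1+ct)e^{-\lambda t}$ if $c=\mu$. Since $\qc(0)\le ck(\sr-s_0)/\beta$, estimates \eqref{e2} and \eqref{e3} together give exponential ISS in the norm $\|T_x\|_\infty+|s-\sr|$.

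The second result compares two arbitrary trajectories.

\begin{thm}\label{t2}
Consider two closed-loop solutions with the same $c$ and $\sr$, whose data satisfy Assumptions \ref{a1}--\ref{a3}. Let $\Delta(t)=\max_x|\delta K(x,t)|$. Then
\begin{equation}\label{inc}
|\delta s(t)|\le\Delta(t)\le h(t)\Delta(0)+(h*|\delta d|)(t).
\end{equation}
If $K_1\le K_2$ at $t=0$ and $d_1\ge d_2$, then $K_1\le K_2$ and $s_1\le s_2$ for all time. If $\alpha\|u_{i,0}'\|_\infty\le\Lambda$ for $i=1,2$ and $0<\nu<\lambda$, then $R=\|\delta u\|_\infty+|\delta s|$ satisfies
\begin{equation}\label{inc2}
R(t)\le Me^{-\nu t}R(0)+M\max_{[0,t]}|\delta d|,
\end{equation}
where $M$ depends only on $\alpha,c,\sr,\nu,\Lambda$.
\end{thm}

The two theorems are proved together in the next four subsections.

\subsection{Analysis of the closed loop}

\begin{lem}\label{life}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $d\ge0$ be continuous. The closed-loop solution is the open-loop solution with the input
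\begin{equation}\label{p}
p(t)=p_0e^{-ct}+c\,(e^{-c\cdot}*d)(t),\qquad p_0=c(\sr-E(0)).
\end{equation}
It satisfies $p\ge0$, $u\ge0$, and $0<s\le E\le\sr$. Its lifetime is exactly $\sigma=\inf\{t:p(t)=c\sr\}$.
\end{lem}
\begin{proof}
The reduction to \eqref{p} is that of \cite{KKK19}. Differentiating \eqref{law} gives $\dot p=-c(p-d)$, hence \eqref{p}. Conversely, under \eqref{p} the function $p-c(\sr-E)$ has zero derivative and zero initial value. Since $p\ge0$, Lemma \ref{exist} applies, and $0<s\le E=\sr-p/c\le\sr$ on $[0,\sigma)$. In particular $p<c\sr$ there.

If $\sigma<\infty$, then $s\to0$, while $\|u\|$ stays bounded by Lemma \ref{temp}. Thus $E\le s+\sqrt s\,\|u\|\to0$, so $p(\sigma)=c\sr$.
\end{proof}

Under Assumption \ref{a3}, formula \eqref{p} gives
\begin{equation}\label{pb}
p(t)\le p_0e^{-ct}+\bar d(t)(1-e^{-ct})\le c\sr-cE(0)e^{-ct}.
\end{equation}
Hence $\sigma=\infty$. For a constant $d>c\sr$, the function \eqref{p} tends to $d$, so $\sigma<\infty$. This proves the existence statement and part (iii) of Theorem \ref{t1}.

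\subsection{Interface estimates}

Two closed-loop solutions satisfy $\frac{\rm d}{{\rm d}t}\delta E=-c\,\delta E-\delta d$ and $\delta E(0)=\delta K(0,0)$. Lemma \ref{comp} therefore applies with $A=\max_x(\delta K(x,0))_+$ and $f=(d_2-d_1)_+$. It yields
\begin{equation}\label{oneside}
\delta K(x,t)\le h(t)\max_y(\delta K(y,0))_++\bigl(h*(d_2-d_1)_+\bigr)(t).
\end{equation}
This proves the order property in Theorem \ref{t2}. Exchanging the two solutions gives \eqref{inc}.

For \eqref{e2}, let solution 2 be the given solution and let solution 1 be a steady state \eqref{steady}. Then $\delta K(\cdot,0)\le\sr-s_0$. We evaluate \eqref{oneside} at $x=\sr$. The steady state with $d_1=0$ gives the bound involving $h*d$. Next fix $t$ with $\bar d(t)<c\sr$, and take the steady state with $d_1\equiv\bar d(t)$. The convolution term vanishes at time $t$, so
\[
\sr-\gamma(\bar d(t))-s(t)\le h(t)(\sr-s_0).
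\]
If $\bar d(t)=c\sr$, this inequality is trivial. Thus \eqref{e2} holds.

\subsection{Temperature and heat flux estimates}

\emph{Proof of \eqref{e1}.} By \eqref{pb}, Lemma \ref{temp} applies on $[0,t]$ with $P=c(\sr-s_0)\ge p_0$ and $F=\bar d(t)$. Using $e^{-\mu t}\le h(t)$ and \eqref{e2}, we obtain
\begin{align*}
\|T(t)-\Tm\|&\le h(t)\|T_0-\Tm\|+\frac{\sr^{3/2}}{\sqrt3\,\beta}\bigl(c\,h(t)(\sr-s_0)+\bar d(t)\bigr),\\
\sr-s(t)&\le h(t)(\sr-s_0)+\Gamma\bar d(t).
\end{align*}
The triangle inequality in $\mathbb R^2$ and the relation $\bar d=\beta\bar q_{\rm f}/k$ give \eqref{e1}.

\medskip
\emph{Proof of \eqref{e3}.} Fix $t_1>0$ and work in the liquid region with $t\le t_1$. Put
\[
\phi=-\alpha u_x,\qquad \Phi_0=\max\{p_0,\|\phi(\cdot,0)\|_\infty\},\qquad \psi=\Phi_0G+\bar d(t_1).
\]
It suffices to show $|\phi|\le\psi$. Both functions are bounded solutions of the heat equation, so the single exceptional point $(0,0)$ does not affect the maximum principle. We have $\phi=p\ge0$ at $x=0$, and $\phi\ge0$ at the interface because $u\ge0$. Hence $-\phi\le\psi$.

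Suppose that $\eta=\sup(\phi-\psi)>0$. We have $\phi\le\psi$ at $t=0$, and also at $x=0$ by \eqref{pb}. The supremum is therefore attained at an interface point $(s(t_0),t_0)$ with $t_0>0$. There $\dot s(t_0)=\psi+\eta-d(t_0)>0$. Define
\[
z(x,t)=\int_x^{s(t)}(\psi+\eta-\phi)\dd y=\int_x^{s(t)}(\psi+\eta)\dd y-\alpha u(x,t).
\]
Then $z\ge0$, and $z=z_x=0$ at $(s(t_0),t_0)$. The second expression gives
\[
z_t-\alpha z_{xx}=\dot s(t)\bigl(\psi(s(t),t)+\eta\bigr)+\alpha\psi_x(s(t),t).
\]
Since $\psi_x\ge0$, the right side is positive for $t\le t_0$ close to $t_0$. For such $t$ we have $z>0$ on $0<x<s(t)$, because an interior zero would force $z_t-\alpha z_{xx}\le0$.

We finish with Hopf's argument. Choose $V>\max_{[0,t_0]}|\dot s|$ and put $\xi=s(t_0)-V(t_0-t)-x$. For small $r>0$, the parallelogram $0\le\xi\le r$, $t_0-r\le t\le t_0$ lies in the closed liquid region. On its closed sides $t=t_0-r$ and $\xi=r$ we have $z>0$. The function $\ep(e^{V\xi/\alpha}-1)$ solves the heat equation, and for small $\ep>0$ it lies below $z$ on the parabolic boundary. It therefore lies below $z$ throughout. This gives $z_x(s(t_0),t_0)\le-\ep V/\alpha<0$, a contradiction. Thus \eqref{e3} holds.

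\medskip
\emph{Proof of \eqref{inc2}.} By \eqref{e3}, both $u_i$ are Lipschitz in $x$ with constant $\Lambda_1=(\Lambda+2c\sr)/\alpha$. By \eqref{hb}, $h(t)\le C_\nu e^{-\nu t}$. Fix $t_1$ and let $F=\max_{[0,t_1]}|\delta d|$. For $t\le t_1$ and $x\ge m(t)=\min\{s_1,s_2\}$, estimate \eqref{inc} gives
\[
|\delta u(x,t)|\le\Lambda_1|\delta s(t)|\le\Lambda_1\bigl(C_\nu\Delta(0)e^{-\nu t}+\Gamma F\bigr).
\]
Also $|\delta p|=c|\delta E|\le c\Delta(0)e^{-ct}+F$. Take $Z$ from \eqref{Z} with $P=c\Delta(0)$. Put $\omega=\sqrt{\nu/\alpha}$, so that $\omega\sr<\pi/2$, and set
\[
W=Z+\Lambda_1\Gamma F+\bigl(\|\delta u(0)\|_\infty+\Lambda_1C_\nu\Delta(0)\bigr)e^{-\nu t}\frac{\cos\omega x}{\cos\omega\sr}.
\]
This function solves the heat equation and satisfies $-\alpha W_x(0,t)\ge|\delta p|$. It dominates $|\delta u|$ at $t=0$ and for $m(t)\le x\le\sr$. The maximum principle on $0<x<m(t)$ gives $|\delta u|\le W$ everywhere. Since $\Delta(0)\le|\delta s(0)|+\sr\|\delta u(0)\|_\infty$, estimate \eqref{inc2} follows. This completes the proof of Theorem \ref{t2}.

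\subsection{Optimality}

Each steady state \eqref{steady} is an admissible closed-loop solution. Along it,
\[
\sr-s=\gamma(d),\qquad k|T_x|=\qf,\qquad \Psi^2=\gamma(d)^2+\frac{d^2(s^*)^3}{3\beta^2}.
\]
In particular $\Psi/\qf\to M_2$ as $d\to0$. For $d\equiv c\sr$ we have $s\le E=E(0)e^{-ct}$, so $\sr-s\to\gamma(c\sr)$. Letting $t\to\infty$ in any proposed estimate proves (i).

For the data in (ii), estimate \eqref{e2} gives $\sr-s\le\ep(Ah+h*f)$. Hence $s\ge\ell':=\sr-\ep(A+\Gamma\sup f)$, which is positive for small $\ep$. On $0<x<\ell'$, the function $D=\sr-K$ satisfies
\[
D_t-\alpha D_{xx}=\ep f,\quad D(x,0)=\ep A,\quad D(0,t)=\ep\bigl(Ae^{-ct}+e^{-c\cdot}*f\bigr),\quad D_x(\ell',t)\ge0 .
\]
By the maximum principle, $D\ge\ep(AG_{\ell'}+G_{\ell'}*f)$. Since $K\ge s$,
\[
\sr-s(t)\ge D(\ell',t)\ge\ep\bigl(Ah_{\ell'}(t)+(h_{\ell'}*f)(t)\bigr).
\]
As $\ep\to0$, $h_{\ell'}\to h$ locally uniformly, which gives the limit in (ii). For $f=0$ we have $\Psi(0)=\ep A$ and $\Psi\ge\sr-s$, which gives the statement about \eqref{e1}. The proof of Theorem \ref{t1} is complete.

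\begin{coro}
Let Assumptions \ref{a1}--\ref{a3} hold. If $d<c\sr$ is constant, then $(u,s)$ converges exponentially to \eqref{steady} in the maximum norm. If $d$ has period $\tau$, then $s$ converges exponentially to a $\tau$-periodic function that does not depend on the initial state.
\end{coro}
\begin{proof}
The first claim is \eqref{inc2}. For the second, apply \eqref{inc} to the solution and its shift by $\tau$. This gives $|s(t+\tau)-s(t)|\le\sr h(t)$. Hence $s(t+n\tau)$ has a $\tau$-periodic limit as $n\to\infty$, at distance at most $\sr\sum_{n\ge0}h(t+n\tau)$ from $s(t)$. By \eqref{inc}, all initial states give the same limit.
\end{proof}

\subsection{A limit for all heating laws}

We now ask how much another controller could reduce the offset $\gamma$. Fix initial data satisfying Assumptions \ref{a1} and \ref{a2}, and a level $d_*>0$. A \emph{causal heating law} assigns a continuous input $p\ge0$ to each continuous loss $d$ with values in $[0,d_*]$, in such a way that $p|_{[0,t]}$ depends only on $d|_{[0,t]}$. This allows dynamic feedback and exact measurement of the loss. Let $s_\infty>0$ solve $s_\infty+d_*s_\infty^2/(2\alpha)=\sr$, and put $\gamma_\infty(d_*)=\sr-s_\infty$.

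\begin{thm}\label{t3}
Suppose that a causal heating law produces global solutions, and that $\Psi(t)\to0$ whenever $d$ has compact support. Then its response to $d\equiv d_*$ satisfies
\[
\liminf_{t\to\infty}\,(\sr-s(t))\ge\gamma_\infty(d_*).
\]
For $c\ge d_*/\sr$, the feedback \eqref{law} is such a law, and $\gamma(d_*)\le\gamma_\infty(d_*)+d_*/c$.
\end{thm}
\begin{proof}
We first show that $E\le\sr$ when $d\equiv d_*$. Suppose that $E(t_1)>\sr$. Modify the loss after $t_1$ so that it has compact support and $\int_{t_1}^\infty d\dd t<E(t_1)-\sr$. By causality, $E(t_1)$ is unchanged. Since $p\ge0$, the new energy satisfies $\liminf E>\sr$. This contradicts $\Psi\to0$.

Now apply Lemma \ref{comp} with this response as solution 1. As solution 2 take the open-loop steady state $s_2=s_\infty$, $u_2=d_*(s_\infty-x)/\alpha$, $p_2=d_2=d_*$, whose energy is $\sr$. The hypotheses hold with $A=\sr$, $f=0$, and any $c>0$. Thus $s(t)-s_\infty\le\sr h(t)\to0$.

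The feedback \eqref{law} has the required properties by Theorem \ref{t1}, restarted after the loss has ended. Finally, the map $s\mapsto s+d_*s^2/(2\alpha)$ has slope at least one for $s\ge0$. Its values at $s_\infty$ and $\sr-\gamma(d_*)$ differ by $d_*/c$, which gives the last inequality.
\end{proof}

\section{ISS for Two-Phase Stefan Problem}\label{two}

\subsection{Problem statement}

The liquid now occupies $(0,s(t))$ and the solid occupies $(s(t),L)$. The heat loss acts at $x=L$. In phase $i\in\{{\rm l},{\rm s}\}$, with conductivity $k_i$ and diffusivity $\alpha_i$, put
\[
\theta=\frac{k_i(T-\Tm)}{\rho_{\rm l}\Delta H^*},\qquad u=\frac\theta{\alpha_i},\qquad p=\frac{\qc}{\rho_{\rm l}\Delta H^*},\qquad d=\frac{\qf}{\rho_{\rm l}\Delta H^*}.
\]
The two-phase system of \cite{KKK19} reads
\begin{equation}\label{tp}
\begin{aligned}
&u_t=\theta_{xx}\quad(x\ne s(t)),\qquad -\theta_x(0,t)=p(t),\qquad -\theta_x(L,t)=d(t),\\
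&\theta(s(t),t)=0,\qquad \dot s(t)=\theta_x(s(t)+,t)-\theta_x(s(t)-,t).
\end{aligned}
\end{equation}
The control law of \cite{KK20,KKK19} is again \eqref{law}, with $E=s+\int_0^Lu\dd x$. In the definition of $\Psi$ we now integrate over $(0,L)$.

\begin{assum}\label{a4}
$0<s_0<L$ and $0<E(0)\le\sr<L$. The function $u_0$ is $C^1$ on each closed phase, nonnegative in the liquid, nonpositive in the solid, and zero at $s_0$.
\end{assum}

We also consider the enthalpy formulation, which remains meaningful when new phases form. Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded connected smooth domain. Split the enthalpy as $e=\chi+u$, where $\chi=\min\{\max\{e,0\},1\}$ is the liquid fraction. Let $\Theta:\mathbb R\to\mathbb R$ be continuous and nondecreasing, with
\[
a|u|\le|\Theta(e)|\le b|u|\qquad\text{for some constants }0<a\le b.
\]
This allows temperature-dependent material properties. With $\theta=\Theta(e)$, the closed loop is
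\begin{equation}\label{ent}
e_t=\Delta\theta\ \text{ in }\Omega,\qquad \partial_{\mathbf n}\theta=p(t)\zeta(x)-d(x,t)\ \text{ on }\partial\Omega,\qquad p=c\Bigl(\Vr-\int_\Omega e\dd x\Bigr).
\end{equation}
Here $\zeta\in L_2(\partial\Omega)$ is the heater profile, normalized by $\int_{\partial\Omega}\zeta=1$. The constant $\Vr$ is the setpoint for the liquid volume $V=\int_\Omega\chi\dd x$. A classical solution of \eqref{tp} with the physical signs is a weak solution on $\Omega=(0,L)$, with $\chi=1_{(0,s)}$, $V=s$, $a=\min_i\alpha_i$, and $b=\max_i\alpha_i$.

\subsection{Open-loop analysis}

We use two known results. The first is due to Cannon and Primicerio \cite{CP}.

\begin{lem}\label{cp}
Let the initial data be as in Assumption \ref{a4} and let $p,d\ge0$ be continuous. Then \eqref{tp} has a unique classical solution until $s$ reaches $0$ or $L$. It satisfies $u\ge0$ in the liquid and $u\le0$ in the solid.
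\end{lem}

The second is the Neumann case of the existence, uniqueness, and contraction theorem of \cite{AIMT}.

\begin{lem}\label{weak}
Let $e_0\in L_2(\Omega)$ and $g\in L_{2,\rm loc}([0,\infty);L_2(\partial\Omega))$. There is a unique $e\in C([0,\infty);L_1(\Omega))$ with $e(0)=e_0$ and $\theta\in L_{2,\rm loc}([0,\infty);H^1(\Omega))$ such that
\[
\frac{\rm d}{{\rm d}t}\int_\Omega ev+\int_\Omega\nabla\theta\cdot\nabla v=\int_{\partial\Omega}gv\qquad\text{for all }v\in H^1(\Omega).
\]
Two such solutions satisfy $\|\delta e(t)\|_{L_1}\le\|\delta e(t')\|_{L_1}+\int_{t'}^t\|\delta g\|_{L_1(\partial\Omega)}\dd\tau$ for $t'\le t$.
\end{lem}

Let $J=\int_\Omega\int_0^{e(x)}\Theta(r)\dd r\dd x$, so that $\frac a2\|u\|^2\le J\le\frac b2\|u\|^2$. We apply the chain rule for convex functionals \cite[Lemme 3.3]{Brezis} in the dual of $H^1(\Omega)$. It shows that $J$ is absolutely continuous along weak solutions, with
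\begin{equation}\label{J}
\dot J=-\|\nabla\theta\|^2+\int_{\partial\Omega}g\theta .
\end{equation}

No boundary condition fixes the mean of $\theta$. The next inequality shows that latent heat does so. A related use of the mean enthalpy occurs in the existence theory of \cite{AIMT}.

\begin{lem}\label{poinc}
Let $0<\Vr<|\Omega|$. There is $C=C(\Omega,a,b,\Vr)$ such that every $e\in L_2(\Omega)$ with $\theta\in H^1(\Omega)$ satisfies
\[
\|\theta\|\le C\bigl(\|\nabla\theta\|+|y|\bigr),\qquad y=\int_\Omega e\dd x-\Vr .
\]
\end{lem}
\begin{proof}
Let $m$ be the mean of $\theta$ and put $r=\|\theta-m\|$. Poincar\'e's inequality gives $r\le C\|\nabla\theta\|$, so it remains to bound $|m|$.

Suppose $m>0$. We have $\chi=1$ where $\theta>0$, and $|\{\theta\le0\}|\le r^2/m^2$ by Chebyshev's inequality. Also $u\ge\theta_+/b-\theta_-/a$, $\int\theta_+\ge m|\Omega|$, and $\theta_-\le|\theta-m|$. Therefore
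\[
\Vr+y=\int_\Omega(\chi+u)\ge|\Omega|-\frac{r^2}{m^2}+\frac{m|\Omega|}b-\frac{|\Omega|^{1/2}r}a .
\]
Thus either $r^2/m^2\ge|\Omega|-\Vr$, or $m|\Omega|/b\le|y|+|\Omega|^{1/2}r/a$. If $m<0$, the same reasoning gives
\[
\Vr+y\le\frac{r^2}{m^2}-\frac{|m||\Omega|}b+\frac{|\Omega|^{1/2}r}a .
\]
Then either $r^2/m^2\ge\Vr$, or $|m||\Omega|/b\le|y|+|\Omega|^{1/2}r/a$. In every case $|m|\le C(r+|y|)$.
\end{proof}

\subsection{Main results and proofs}

\begin{thm}\label{t4}
Under Assumptions \ref{a3} and \ref{a4}, the closed loop \eqref{tp}, \eqref{law} has a unique global classical solution. It satisfies $0<s<L$, $T\ge\Tm$ in the liquid, and $T\le\Tm$ in the solid.
\begin{enumerate}
\item[(i)] For every $0<\nu<\min\{c,\pi^2\alpha_{\rm l}/(4L^2),\pi^2\alpha_{\rm s}/(4L^2)\}$ there is $M$, depending only on $\nu$, $c$, $L$, and the material, such that
\[
\Psi(t)\le Me^{-\nu t}\Psi(0)+M\bar q_{\rm f}(t).
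\]
\item[(ii)] There are $M',\nu'>0$, depending only on $\alpha_{\rm l},\alpha_{\rm s},c,L$, with the following property. For any two such solutions with the same setpoint, $N=\|\delta u\|_{L_1}+|\delta s|$ satisfies
\[
N(t)\le M'e^{-\nu't}N(0)+M'\max_{[0,t]}|\delta d|.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Since $\dot E=p-d$, the closed loop is again the open loop with input \eqref{p}, and Lemma \ref{cp} applies. By \eqref{pb}, $E(0)e^{-ct}\le E(t)\le\sr<L$.

We use Lemma \ref{temp} twice, with $\ell=L$ and $F=\bar d(t)$. For the liquid take $\alpha=\alpha_{\rm l}$ and $P=p_0$. For the solid, apply it to $-u(L-x,t)$ with $\alpha=\alpha_{\rm s}$ and $P=0$. Together with \eqref{hb}, this gives
\begin{equation}\label{u2}
\|u(t)\|\le Ce^{-\nu t}(\|u_0\|+p_0)+C\bar d(t).
\end{equation}
The signs of $u$ imply $s-\sqrt{L-s}\,\|u\|\le E\le s+\sqrt s\,\|u\|$. In view of \eqref{u2} and the bounds on $E$, the interface cannot approach $0$ or $L$ in finite time. So the solution is global. Moreover,
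\[
|s-\sr|\le p/c+\sqrt L\,\|u\|,\qquad p_0\le c\bigl(|s_0-\sr|+\sqrt L\,\|u_0\|\bigr).
\]
These inequalities, \eqref{pb}, and \eqref{u2} prove (i).

For (ii) we combine $L_1$ contraction with the classical $H^{-1}$ dissipation of nonlinear diffusion \cite{Vazquez}. Both $u$ and $\chi$ are nondecreasing functions of $e$, so $N=\|\delta e\|_{L_1}$. Put $y=\delta E$. Then $\delta p=-cy$, $\dot y=-cy-\delta d$, and $\delta s=y-\int\delta u\dd x$. Hence
\begin{equation}\label{N}
|y|\le N\le2\sqrt L\,\|\delta u\|+|y|,\qquad \frac{\rm d}{{\rm d}t}y^2\le-cy^2+\frac{(\delta d)^2}c .
\end{equation}
Define
\[
B(x,t)=\int_0^x\Bigl(\delta e-\frac yL\Bigr)\dd x'=\Bigl(1-\frac xL\Bigr)\int_0^x\delta e\dd x'-\frac xL\int_x^L\delta e\dd x'.
\]
Then $|B|\le N$, $B$ vanishes at both ends, and $B_t=\delta\theta_x+(1-x/L)\delta p+(x/L)\delta d$. We also have $\delta\theta\,\delta e\ge\delta\theta\,\delta u\ge a(\delta u)^2$ and $|\delta\theta|\le b|\delta u|$. Integration by parts gives
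\[
\frac12\frac{\rm d}{{\rm d}t}\|B\|^2\le-a\|\delta u\|^2+\frac b{\sqrt L}|y|\,\|\delta u\|+LN\bigl(c|y|+|\delta d|\bigr).
\]
By \eqref{N} and Young's inequality, the right side is at most $-2\kappa N^2+C(y^2+(\delta d)^2)$ for some $\kappa>0$.

By Lemma \ref{weak}, $N(t)-\int_0^t(c|y|+|\delta d|)\dd\tau$ is continuous and nonincreasing. Thus, in the sense of distributions,
\[
\frac{\rm d}{{\rm d}t}N^2\le2N\bigl(c|y|+|\delta d|\bigr)\le\kappa N^2+C\bigl(y^2+(\delta d)^2\bigr).
\]
For a large constant $C_1$, the functional $W=\frac12\|B\|^2+N^2+C_1y^2$ therefore satisfies $\dot W\le-\kappa N^2+C(\delta d)^2$. Since $N^2\le W\le(1+L/2+C_1)N^2$, Gronwall's inequality proves (ii).
\end{proof}

Assumptions \ref{a3} and \ref{a4} keep the material in two layers. They are not needed for ISS of the temperature and the liquid volume.

\begin{thm}\label{t5}
Let $c>0$ and $0<\Vr<|\Omega|$. For every $e_0\in L_2(\Omega)$ and every $d\in L_{\infty,\rm loc}([0,\infty);L_2(\partial\Omega))$, the closed loop \eqref{ent} has a unique global weak solution. There are $M,\nu>0$, depending only on $\Omega,a,b,\zeta,c,\Vr$, such that $X=\|u\|+|V-\Vr|$ satisfies
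\[
X(t)\le Me^{-\nu t}X(0)+M\operatorname*{ess\,sup}_{[0,t]}\|d\|_{L_2(\partial\Omega)} .
\]
\end{thm}
\begin{proof}
Write $|d|_\partial=\|d\|_{L_2(\partial\Omega)}$ and $y=\int_\Omega e-\Vr$. The test function $v=1$ gives $\dot y=-cy-\int_{\partial\Omega}d$. So $p=-cy$ is determined by the data, and the closed loop is equivalent to an open loop as in Lemma \ref{life}. Lemma \ref{weak} gives existence and uniqueness. Also $\frac{\rm d}{{\rm d}t}y^2\le-cy^2+C|d|_\partial^2$.

By \eqref{J}, the trace theorem, and Lemma \ref{poinc},
\[
\dot J\le-\|\nabla\theta\|^2+C\bigl(\|\nabla\theta\|+|y|\bigr)\bigl(|y|+|d|_\partial\bigr)\le-\tfrac12\|\nabla\theta\|^2+C\bigl(y^2+|d|_\partial^2\bigr).
\]
Lemma \ref{poinc} also gives $J\le\frac b{2a^2}\|\theta\|^2\le C(\|\nabla\theta\|^2+y^2)$. For a large constant $C_1$, the functional $W=J+C_1y^2$ therefore satisfies $\dot W\le-2\nu W+C|d|_\partial^2$ with some $\nu>0$. Since $V-\Vr=y-\int_\Omega u$, the quantities $W$ and $X^2$ are comparable. Gronwall's inequality completes the proof.
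\end{proof}

\begin{remark}
The law in \eqref{ent} cannot regulate the shape of the liquid region. When $d=0$, every state with $u=0$ and $V=\Vr$ is an equilibrium.
\end{remark}

\section{Numerical Example}\label{num}

We evaluate the formulas of Section \ref{one} for the zinc strip of \cite{KKK19}. There $\alpha=4.532\times10^{-5}\,{\rm m^2/s}$, $\rho\Delta H^*=7.356\times10^8\,{\rm J/m^3}$, $\sr=0.35\,{\rm m}$, and $c=5\times10^{-3}\,{\rm s^{-1}}$. The decay exponent is $\lambda=9.13\times10^{-4}\,{\rm s^{-1}}$. This is $8\pi^2\approx79$ times the exponent guaranteed in \cite{KKK19}. Assumption \ref{a3} allows heat losses up to about $1.29\times10^6\,{\rm W/m^2}$.

Table \ref{tab} gives the asymptotic interface error for the three loss amplitudes used in \cite{KKK19}. The value $\gamma$ is the exact worst case over all continuous nonnegative losses of that amplitude. By Theorem \ref{t3}, no heating law in the class considered there improves it by more than about $13\%$.

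\begin{table}[h]
\centering
\caption{Asymptotic interface error in mm.}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
$\sup\qf$ (W/m$^2$) & Linear bound $\Gamma\sup d$ & Exact gain $\gamma$ & Lower limit $\gamma_\infty$\\ \hline
$1\times10^3$ & 2.11 & 2.09 & 1.82\\
$5\times10^3$ & 10.55 & 10.03 & 8.73\\
$1\times10^4$ & 21.09 & 19.14 & 16.66\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{conc}

The ISS theorems of \cite{KKK19} hold without a bound on the total heat loss, and with constants independent of the disturbance. For one phase, comparison of energy profiles gives the optimal decay and gains, incremental ISS, and a performance limit that the backstepping law approaches at high gain. For two phases, we obtained ISS and incremental ISS on an interval, and ISS of the temperature and liquid volume in any dimension. We have not determined the optimal constants in the two-phase case.

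\end{document}
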